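# ON THE TIME PROJECTED GRADIENT DESCENT NEEDS TO PASS THE SADDLE POINTS OF A QUADRATIC OVER THE UNIT SPHERE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Randomly initialized gradient descent avoids strict saddle points almost surely, but in general it can take exponential time to get past them. We determine this time, up to logarithmic factors, for projected gradient descent on $\frac12x^\top Ax-b^\top x$ over the unit sphere in $\mathbb R^n$. The initial point is uniformly distributed and the step size is a constant $\alpha\le 1/(10(\|A\|+\|b\|))$. We prove that, with probability at least $1-\delta$, the objective falls below every stationary point having a Riemannian Hessian eigenvalue at most $-\kappa_0<0$ within
$$O\Big(\frac1{\alpha\kappa_0}\Big(\log^3\frac{n}{\alpha\kappa_0}+\log\frac1\delta\Big)\Big)$$
iterations. This holds for every symmetric $A$ and every $b$, with no eigengap or genericity assumption, and it is tight for this algorithm up to logarithmic factors. The analysis also covers nearly stationary points. As a result, with the largest of these step sizes, the unmodified algorithm matches the second-order guarantee of noise-injected gradient methods up to logarithmic factors.

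***Index Terms***— unit-norm constraint, projected gradient descent, saddle points, random initialization, convergence analysis

## 1. INTRODUCTION

We consider the problem
$$\min_{x\in\mathbb R^n}\ q(x)=\tfrac12x^\top Ax-b^\top x\qquad\text{subject to }\|x\|=1,\tag{1}$$
where $n\ge2$, $A$ is symmetric and $\|\cdot\|$ denotes the Euclidean or spectral norm. It is the boundary case of the trust-region subproblem. It has at most one local non-global minimizer [2], but it can have $2n$ distinct stationary values.

Vu, Raich and Fu [1] linearized projected gradient descent (PGD) at the stationary points of (1). They obtained the rate at which a strict local minimum attracts nearby iterates, and the same computation gives the rate at which a strict saddle repels them. This local information does not say how long a run takes. Passing one saddle can press the iterates against the stable manifold of the next, so that the delays multiply.

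Existing global results for (1) and its ball-constrained version rely on a designed start or a modified problem. Beck and Vaisbourd [3] use two starts. Carmon and Duchi [4] prove non-asymptotic rates from a special initial point, perturbing $b$ in the hard case. Mor, Shustin and Avron [5] design starts for Riemannian methods, and Song, Xia and Zheng [6] double the dimension. Local rates in degenerate cases appear in [7]. The global arguments follow a bottom eigenvector of $A$ along which the iterates either agree in sign with $b$ or are unaffected by $b$. For generic $b$, a uniformly random start has the wrong sign with probability $1/2$.

From a random start, gradient methods avoid strict saddles almost surely [8]. However, Du et al. [9] constructed smooth functions on which this takes time exponential in the dimension. The general polynomial bounds therefore inject noise [10, 11, 12]. Without noise, bounds are known for special problems, such as the power method [13], which is the case $b=0$ of (1), and phase retrieval with random data [14]. We know of no such bound with arbitrarily small failure probability for (1) with general $b$.

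In this paper, we ask whether the local repulsion rate of a saddle already controls the time that a random run needs to fall below it, regardless of the saddles above it. We show that it does for $\alpha\le1/(10(\|A\|+\|b\|))$. Specifically, we (i) bound the probability of still being above a given exact or approximate strict saddle, (ii) treat all such saddles simultaneously, and (iii) give a lower bound that matches up to logarithmic factors. These results concern second-order stationarity. Global optimality cannot be expected, because a strict local minimizer attracts an open set of initial points [1].

## 2. SOLUTION PROPERTIES

Let $\mathcal S^{n-1}$ be the unit sphere and $L=\|A\|+\|b\|$, assumed positive. We extend the quantities of [1] to every $x\in\mathcal S^{n-1}$:
$$\gamma(x)=x^\top(Ax-b),\qquad \lambda_{n-1}(x)=\min_{d\perp x,\ \|d\|=1}d^\top Ad,$$
$$\operatorname{grad}q(x)=Ax-b-\gamma(x)x,\qquad \kappa(x)=\gamma(x)-\lambda_{n-1}(x).$$
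The smallest eigenvalue of the Riemannian Hessian of $q$ at $x$ is $-\kappa(x)$. A point is *stationary* if $\operatorname{grad}q(x)=0$, and it is a *strict saddle* if in addition $\kappa(x)>0$. All four functions are continuous, $|\gamma|\le L$ and $|\kappa|\le2L$.

**Lemma 1.** *For $x,y\in\mathcal S^{n-1}$ and $z=x-y$,*
$$q(x)-q(y)=z^\top\operatorname{grad}q(y)+\tfrac12z^\top(A-\gamma(y)I)z.$$

*Proof.* Expand $q$ at $y$ and use $y^\top z=-\|z\|^2/2$. ∎

**Example 1.** Let $n\ge4$, $b=0$ and $A=\operatorname{diag}(-\kappa_0,0,\kappa_0,\dots,\kappa_0,L)$ with $0<\kappa_0\le L$. The second coordinate vector $e_2$ is a strict saddle with $q(e_2)=0$ and $\kappa(e_2)=\kappa_0$.

## 3. THE PROJECTED GRADIENT ALGORITHM

PGD starts at $x_0\in\mathcal S^{n-1}$ and iterates
$$x_{t+1}=\frac{x_t-\alpha(Ax_t-b)}{\|x_t-\alpha(Ax_t-b)\|},\qquad 0<\alpha\le\frac1{10L}.\tag{2}$$
This bound on $\alpha$ is assumed throughout. It keeps the denominator in $[0.9,1.1]$.

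**Lemma 2** (Descent). *For every $t$, $q(x_t)-q(x_{t+1})\ge\frac\alpha2\|\operatorname{grad}q(x_t)\|^2$.*

*Proof.* Let $s$ be the denominator in (2) and $\Delta=x_{t+1}-x_t$. Since $\alpha(Ax_t-b)=x_t-sx_{t+1}$,
$$q(x_t)-q(x_{t+1})=\frac{1+s}{2\alpha}\|\Delta\|^2-\frac12\Delta^\top A\Delta\ge\frac{0.9}{\alpha}\|\Delta\|^2.$$
Projecting the same relation onto $x_t^\perp$ gives $\alpha\|\operatorname{grad}q(x_t)\|\le1.1\|\Delta\|$. ∎

Next, we rewrite (2) relative to a reference point. Fix an integer $T\ge2$ and a point $y\in\mathcal S^{n-1}$ such that
$$\kappa(y)>0,\qquad \alpha\|\operatorname{grad}q(y)\|\le\frac1{5000\,T^2}.\tag{3}$$
A strict saddle satisfies (3) for every $T$. Define
$$\beta=\frac{\alpha}{1-\alpha\gamma(y)},\qquad H=\beta(A-\gamma(y)I),\qquad c=\beta b,$$
$$g=Hy-c=\beta\operatorname{grad}q(y),\qquad \eta=\|g\|,\qquad \nu=\beta\kappa(y).$$
Since $\frac{10}{11}\alpha\le\beta\le\frac{10}9\alpha$, we have
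$$\|H\|\le\tfrac14,\qquad\|c\|\le\tfrac19,\qquad\eta\le\frac1{4000\,T^2}.\tag{4}$$
There is a unit vector $d\perp y$ with $d^\top Hd=-\nu$, so $\nu\le1/4$. If $y$ is stationary, then $1+\nu$ is the largest eigenvalue of the linearization in [1, Eq. (4)].

Given a positive multiple $X_0$ of $x_0$, set
$$X_{t+1}=(I-H)X_t+\|X_t\|\,c.\tag{5}$$
The right side equals $\frac\beta\alpha\big(X_t-\alpha(AX_t-\|X_t\|b)\big)$. Hence $X_t\ne0$ and $x_t=X_t/\|X_t\|$ for all $t$. The following lemma shows that $X_t$ grows only polynomially while the run stays above $y$.

**Lemma 3** (Polynomial growth). *If $q(x_T)\ge q(y)$, then $\|X_t\|\le30T^2\|X_0\|$ for $0\le t\le T$.*

*Proof.* By Lemma 2, $q(x_t)\ge q(y)$ for all $t\le T$. Fix $t<T$, drop the subscript, and mark time $t+1$ by a prime. Put
$$r=\|X\|,\qquad z=x-y,\qquad\Delta=x'-x,\qquad\rho=r-y^\top X=\tfrac12r\|z\|^2.$$
We have $X'-X=-r(Hz+g)$ and $r'-r=x'^\top(X'-X)-\frac r2\|\Delta\|^2$. Therefore
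$$\rho'-\rho=-r\big(z'^\top Hz+z'^\top g+\tfrac12\|\Delta\|^2\big).$$
Substituting $2z'^\top Hz=z^\top Hz+z'^\top Hz'-\Delta^\top H\Delta$ and applying Lemma 1 gives
$$\rho'-\rho=-r\Big(\beta\big(q(x)+q(x')-2q(y)\big)-g^\top z+\tfrac12\Delta^\top(I-H)\Delta\Big)\le\eta\sqrt{2r\rho}.$$
Also, $r'-r\le\|X'-X\|\le\frac14\sqrt{2r\rho}+\eta r$. Taking square roots,
$$\sqrt{\rho'}\le\sqrt\rho+\eta\sqrt r,\qquad\sqrt{r'}\le\sqrt r+\sqrt\rho+\eta\sqrt r.$$
Since $(1+T)\eta\le1/T$, the quantity $\Phi=\sqrt r+T\sqrt\rho$ satisfies $\Phi'\le(1+1/T)\Phi$. Initially $\Phi\le(1+\sqrt2\,T)\|X_0\|^{1/2}\le2T\|X_0\|^{1/2}$. Thus $\|X_t\|\le4e^2T^2\|X_0\|\le30T^2\|X_0\|$. ∎

## 4. CONVERGENCE ANALYSIS

When $b=0$, an unstable eigencoordinate of $X_t$ grows exponentially, and Lemma 3 ends the argument. When $b\neq0$, the term $\|X_t\|c$ can cancel that growth in every coordinate. We show instead that (5) expands *volume* on a family of parallel slices, at every step and wherever the iterate lies. Few initial points can then remain in the ball of Lemma 3. The proofs of Lemmas 4–6 and Theorem 1 are in the appendix.

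Let $V_-$ be the span of the eigenvectors of $H$ with negative eigenvalues, and let $k=\dim V_-\ge1$ and $V_+=V_-^\perp$. Write $\Pi_\pm$ for the orthogonal projectors. With $\zeta=1/(200T)$, define for $0\le t\le T$
$$S_t=\Big(1+\frac tT\Big)\zeta\,\Pi_+-\Big(2-\frac tT\Big)\zeta\,\Pi_-,\qquad J_t=H+S_t,\qquad Q_t(v)=v^\top J_t^{-1}v.$$
The form $Q_t$ is positive definite on $V_+$ and negative definite on $V_-$. The eigenvalues of $J_t$ have moduli in $[\zeta,1]$, and $J_{t+1}-J_t=(\zeta/T)I$. This slow drift absorbs the error $g$ and removes any need for a spectral gap.

**Lemma 4** (Cone inequality). *If $0\le t<T$, $v\in\mathbb R^n$ and $|u|\le\|v\|$, then*
$$Q_{t+1}\big((I-H)v+uc\big)\le Q_t(v)-\tfrac12\|v-uy\|^2.$$

The lemma applies to the difference of two solutions of (5), because the norm is 1-Lipschitz. It also applies to the derivative of (5). Such cone conditions are classical in the theory of inertial manifolds; see [15] for their history. Monotone quadratic forms were used to bound sums of Lyapunov exponents in [16], and the link between volume expansion and escape rates goes back to [17].

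Let $m_1\ge\dots\ge m_k>1$ be the eigenvalues of $I-H$ on $V_-$. We use a corresponding orthonormal eigenbasis as coordinates on $V_-$. Empty products equal one.

**Lemma 5** (Volume expansion). *Suppose $\nu T\ge1$. Fix $X^+\in V_+$ and start (5) at $X_0=\xi+X^+\ne0$, where $\xi\in V_-$. Then the smooth map $\xi\mapsto\Pi_-X_T$ is injective, and its Jacobian determinant has modulus at least*
$$e^{-1}\,e^{\alpha\kappa(y)T/5}\prod_{i=3}^km_i^T.$$

Comparing volumes directly would lose a factor exponential in $k$, which can be as large as $n$. The next lemma avoids this loss by showing that the nonlinear term displaces $\xi$ in essentially few directions. The integral in it is the Wills functional, up to scaling [18]. The low-rank approximation behind it is of a standard kind [19]. We write $\varphi_l$ for the standard Gaussian density on $\mathbb R^l$.

**Lemma 6** (Size of the displacements). *Let $1\le l\le n$, $R\ge1$, $\mu_1,\dots,\mu_l\in(1,5/4]$, and $h\in\mathbb R^l$ with $\|h\|\le1/2$. Let $\mathcal C$ be the set of vectors $\sum_{t=1}^Ts_t\,(\mu_i^{-t}h_i)_{i=1}^l$ with all $|s_t|\le R$. Then*
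$$\int_{\mathbb R^l}\sup_{s\in\mathcal C}\varphi_l(z-s)\,dz\le e\,(1+TR)^D,\qquad D=\lceil\log_2(nTR)\rceil\,(1+\lceil\log_2T\rceil).$$

We can now state the main result. Below, $C_0,C_1,\dots$ are absolute constants.

**Theorem 1.** *Let $0<\alpha\le1/(10L)$ and let $x_0$ be uniform on $\mathcal S^{n-1}$. For every integer $T\ge2$ and every $y\in\mathcal S^{n-1}$ satisfying (3),*
$$\mathbb P\big(q(x_T)\ge q(y)\big)\le\exp\Big(C_0\log^3(nT)-\frac{\alpha\,\kappa(y)\,T}{5}\Big).$$

The bound does not depend on the other stationary points or on the smaller negative curvatures at $y$. It can therefore be applied to the lowest saddle in any compact family.

**Corollary 1.** *Let $\alpha$ and $x_0$ be as in Theorem 1, and let $0<\kappa_0\le2L$ and $0<\delta<1$. With probability at least $1-\delta$, we have $q(x_t)<q(y)$ for every stationary point $y$ with $\kappa(y)\ge\kappa_0$ and every*
$$t\ge T=\Big\lceil\frac{C_1}{\alpha\kappa_0}\Big(\log^3\frac n{\alpha\kappa_0}+\log\frac1\delta\Big)\Big\rceil.$$

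*Proof.* These stationary points form a compact set. If it is nonempty, apply Theorem 1 to a point of it that minimizes $q$. Since $\log^3s=O(\sqrt s)$ for $s\ge1$, the bound is at most $\delta$ when $C_1$ is large enough. Lemma 2 extends the conclusion to all $t\ge T$. ∎

Problem (1) can also have points with negative curvature and a tiny nonzero gradient, with no stationary point nearby. Theorem 1 covers these as well, which gives a statement about every iterate.

**Theorem 2.** *Let $\alpha$ and $x_0$ be as in Theorem 1, and let $0<\delta<1$. With probability at least $1-\delta$, simultaneously for all $t\ge1$,*
$$\kappa(x_t)\le C_2\Big(\log^3(nt)+\log\frac1\delta\Big)\Big(\frac1{\alpha t}+\sqrt{\frac{\|\operatorname{grad}q(x_t)\|}{\alpha}}\Big).$$

*Proof.* For each integer $T\ge2$, put
$$\kappa_T=\frac5{\alpha T}\Big(C_0\log^3(nT)+\log\frac{T^2}\delta\Big).$$
Let $\mathcal Z_T$ be the compact set of points that satisfy (3) and $\kappa\ge\kappa_T$. If it is nonempty, Theorem 1 gives $q(x_T)<\min_{\mathcal Z_T}q$ except with probability $\delta/T^2$. By a union bound and Lemma 2, with probability at least $1-\delta$ we have $x_t\notin\mathcal Z_T$ for all $t\ge T\ge2$.

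On this event, fix $t$ and let
$$\tau=\min\big\{t,\ (5000\,\alpha\|\operatorname{grad}q(x_t)\|)^{-1/2}\big\}.$$
If $\tau\ge2$, take $T=\lfloor\tau\rfloor\ge\tau/2$. Then $x_t$ meets the gradient condition in (3), so $\kappa(x_t)<\kappa_T$. If $\tau<2$, then $\kappa(x_t)\le2L\le1/(\alpha\tau)$. In both cases the claim follows from $1/\tau\le1/t+71\sqrt{\alpha\|\operatorname{grad}q(x_t)\|}$. ∎

**Corollary 2.** *Let $\alpha=1/(10L)$, let $x_0$ be uniform, and let $0<\varepsilon,\delta<1$ and $T=\lceil40/\varepsilon^2\rceil$. Let $\hat x$ have the smallest gradient norm among $x_T,\dots,x_{2T-1}$. With probability at least $1-\delta$,*
$$\|\operatorname{grad}q(\hat x)\|\le\varepsilon L,\qquad\kappa(\hat x)\le C_3\Big(\log^3\frac n\varepsilon+\log\frac1\delta\Big)\sqrt\varepsilon\,L.$$

*Proof.* The range of $q$ on the sphere has length at most $2L$. Lemma 2 then gives $\|\operatorname{grad}q(\hat x)\|^2\le4L/(\alpha T)\le\varepsilon^2L^2$. Now apply Theorem 2. ∎

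**Remark 1.** Up to logarithmic factors, Corollary 2 is the guarantee that [10, 11, 12] obtain for general smooth functions by adding noise during the run. For (1), the random initial point is enough. Moreover, the factor $\varepsilon^{-2}$ comes only from the first-order estimate in Lemma 2. By Theorem 2, the curvature bound already holds, up to logarithmic factors, at every iterate with gradient norm at most $\varepsilon L$ once $t\ge\varepsilon^{-1/2}$.

## 5. SHARPNESS OF THE BOUND

**Example 2.** We return to Example 1 and take $y=e_2$. Here $X_t=(I-\alpha A)^tX_0$, and we may let $X_0$ be standard Gaussian. Put $\chi^2=\sum_{i=3}^{n-1}X_{0,i}^2$. Then
$$2\|X_t\|^2q(x_t)\ge\kappa_0\big((1-\alpha\kappa_0)^{2t}\chi^2-(1+\alpha\kappa_0)^{2t}X_{0,1}^2\big).$$
Since $\alpha\kappa_0\le1/10$, we have $q(x_t)\ge q(e_2)$ whenever $|X_{0,1}|\le e^{-3\alpha\kappa_0t}\chi$. The variable $\chi$ is independent of $X_{0,1}$ and is of order $\sqrt n$ with probability bounded below. Hence, for an absolute constant $c_0>0$,
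$$\mathbb P\big(q(x_t)\ge q(e_2)\big)\ge c_0\min\{1,\sqrt n\,e^{-3\alpha\kappa_0t}\}.$$
A failure probability $\delta<c_0$ thus requires
$$t\ge\frac1{3\alpha\kappa_0}\log\frac{c_0\sqrt n}{\delta}.$$
Corollary 1 therefore has the right dependence on $1/(\alpha\kappa_0)$ up to logarithmic factors, and its term $\log(1/\delta)$ is necessary.

## 6. CONCLUSION AND FUTURE WORK

For a quadratic over the sphere, a uniform start and $\alpha\le1/(10L)$, the delays caused by successive saddles do not multiply. With high probability, PGD falls below each strict saddle in a time set, up to logarithmic factors, by the most negative curvature of that saddle. Three questions remain: (i) whether $\log^3$ can be replaced by $\log$; (ii) how far the step size can be increased; and (iii) whether the iteration count in Corollary 2 can be reduced to order $1/\varepsilon$, up to logarithmic factors.

## 7. APPENDIX

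### 7.1. Proof of Lemma 4

Write $J=J_{t+1}$ and $S=S_{t+1}$, and put
$$w=v-uy,\qquad f=Sw-ug,\qquad\phi=\|J^{-1}v\|.$$
Then $|u|\le\|v\|\le\phi$ and $\|f\|\le2\zeta\|w\|+\eta\phi$. Using $c=Hy-g$,
$$v':=(I-H)v+uc=v+f-Jw.$$
Expanding gives
$$Q_{t+1}(v')=Q_{t+1}(v)-2v^\top w+w^\top(H-S)w+2u\,g^\top w+2f^\top J^{-1}v+f^\top J^{-1}f.$$

Corresponding eigenvalues of $J_t$ and $J_{t+1}$ have the same sign, and their ratio in either order is at most $1+1/T\le2$. Since $\zeta/T=200\zeta^2$,
$$Q_t(v)-Q_{t+1}(v)=\frac\zeta T\,v^\top J_t^{-1}J_{t+1}^{-1}v\ge100\zeta^2\phi^2.$$
The remaining terms satisfy
$$\begin{aligned}
2v^\top w&=\|w\|^2+\|v\|^2-u^2\ge\|w\|^2,\\
w^\top(H-S)w&\le(\tfrac14+2\zeta)\|w\|^2,\\
2u\,g^\top w+2f^\top J^{-1}v&\le(4\zeta+2\eta)\phi\|w\|+2\eta\phi^2,\\
f^\top J^{-1}f&\le\|f\|^2/\zeta\le8\zeta\|w\|^2+2\eta^2\phi^2/\zeta.
\end{aligned}$$
By (4), $\eta\le10\zeta^2$, and $\zeta\le1/400$ because $T\ge2$. Adding the estimates,
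$$Q_t(v)-Q_{t+1}(v')\ge0.7\|w\|^2-5\zeta\phi\|w\|+79\zeta^2\phi^2\ge\tfrac12\|w\|^2.$$
The last step uses $5\zeta\phi\|w\|\le0.2\|w\|^2+32\zeta^2\phi^2$. ∎

### 7.2. Proof of Lemma 5

**Injectivity.** Let $v_t$ be the difference of two solutions of (5) with $v_0\in V_-\setminus\{0\}$. Lemma 4 gives $Q_T(v_T)\le Q_0(v_0)<0$. Hence $\Pi_-v_T\ne0$.

**The volume ratio in one step.** Let $F_t=\partial X_t/\partial\xi\in\mathbb R^{n\times k}$. Then $F_{t+1}=B_tF_t$, where $B_t=I-H+c\,x_t^\top$. Apply Lemma 4 with $u=x_t^\top v$. Since $d\perp y$,
$$D_t(v):=Q_t(v)-Q_{t+1}(B_tv)\ge\tfrac12(d^\top v)^2.\tag{6}$$
Consequently, the matrices $\Gamma_t=-F_t^\top J_t^{-1}F_t$ satisfy $0\prec\Gamma_0\preceq\Gamma_1\preceq\cdots\preceq\Gamma_T$. The range $N_t$ of $F_t$ is thus a $k$-dimensional subspace on which $Q_t$ is negative definite. In particular, $\Pi_-$ maps $N_t$ bijectively onto $V_-$.

Fix $t<T$, and let $\theta_1\ge\dots\ge\theta_k\ge0$ be the eigenvalues of $D_t$ relative to $-Q_t$ on $N_t$. Then
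$$\frac{\det\Gamma_{t+1}}{\det\Gamma_t}=\prod_{i=1}^k(1+\theta_i).\tag{7}$$

**The largest eigenvalue.** The nondegenerate form $Q_t$ has exactly $k$ negative squares. It is therefore positive definite on the $Q_t$-orthogonal complement of $N_t$. Let $v$ be the $Q_t$-orthogonal projection of $J_td$ onto $N_t$. Because $\nu T\ge1$,
$$Q_t(v)\le Q_t(J_td)=d^\top J_td\le-\nu+2\zeta\le-0.99\,\nu.$$
Moreover, $d^\top v=(J_td)^\top J_t^{-1}v=Q_t(v)$. By (6), $D_t(v)\ge\frac12Q_t(v)^2$, and so
$$\theta_1\ge0.49\,\nu.\tag{8}$$

**The other eigenvalues.** On $x_t^\perp$, the form $D_t$ agrees with
$$\Lambda_t(v)=Q_t(v)-Q_{t+1}((I-H)v).$$
This form is diagonal in an eigenbasis of $H$, and it is positive semidefinite by Lemma 4 with $u=0$. Let $-j_{t,i}<0$ be the eigenvalue of $J_t$ on the $i$th basis vector of $V_-$. On that vector, $\Lambda_t=\sigma_i\cdot(-Q_t)$, where
$$1+\sigma_i=m_i^2\,\frac{j_{t,i}}{j_{t+1,i}}\le m_i^2\Big(1+\frac1T\Big).$$
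Write $\sigma_{(1)}\ge\dots\ge\sigma_{(k)}\ge0$ for the sorted values.

For $1\le i<k$, consider those $v\in N_t\cap x_t^\perp$ for which $\Pi_-v$ lies in the span of the basis vectors belonging to $\sigma_{(1)},\dots,\sigma_{(i+1)}$. They form a subspace of dimension at least $i$, on which
$$D_t(v)\ge\Lambda_t(\Pi_-v)\ge-\sigma_{(i+1)}Q_t(\Pi_-v)\ge-\sigma_{(i+1)}Q_t(v).$$
The Courant–Fischer theorem gives $\theta_i\ge\sigma_{(i+1)}$. We use this for $2\le i<k$, together with (7) and (8):
$$\begin{aligned}
\frac{\det\Gamma_{t+1}}{\det\Gamma_t}&\ge(1+0.49\nu)\prod_{i=3}^k(1+\sigma_{(i)})\\
&\ge\frac{1+0.49\nu}{(1+1/T)^2}\prod_{i=3}^km_i^2\ \prod_{i=1}^k\frac{j_{t,i}}{j_{t+1,i}}.
\end{aligned}\tag{9}$$
For the second line, note that the at most two omitted factors $1+\sigma_{(i)}$ have product at most $(1+1/T)^2\prod_{i\le\min\{k,2\}}m_i^2$.

**Conclusion.** We have $\det\Gamma_0=\prod_ij_{0,i}^{-1}$. Since $-Q_T(v)\le-Q_T(\Pi_-v)$, we also have
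$$\det\Gamma_T\le\det(\Pi_-F_T)^2\prod_ij_{T,i}^{-1},$$
where $\Pi_-F_T$ is viewed as a $k\times k$ matrix. Multiplying (9) over $t$, the factors $j_{t,i}$ cancel, and
$$|\det(\Pi_-F_T)|\ge e^{-1}(1+0.49\nu)^{T/2}\prod_{i=3}^km_i^T.$$
Finally, $\nu\le1/4$ gives $\frac12\log(1+0.49\nu)\ge0.22\,\nu\ge\alpha\kappa(y)/5$. ∎

### 7.3. Proof of Lemma 6

Put $a_i=\log\mu_i\in(0,1)$ and $p=\lceil\log_2(nTR)\rceil$. Cover $(0,1]$ by $(0,1/T]$ and the intervals $(2^{j-1}/T,2^j/T]$ for $1\le j\le\lceil\log_2T\rceil$. For $1\le t\le T$, we approximate $a\mapsto e^{-ta}$ on each interval by a polynomial of degree less than $p$.

On the first interval, the Taylor polynomial at zero has error at most $1/p!\le2^{1-p}$. On an interval $(\bar a/2,\bar a]$, the Taylor polynomial at $\bar a$ has error at most
$$e^{-t\bar a}\sum_{j\ge p}\frac{(t\bar a/2)^j}{j!}\le2^{-p}.$$

Let $\mathcal K$ consist of the vectors $(h_i\pi(a_i))_{i=1}^l$, where $\pi$ ranges over all piecewise polynomials of degree less than $p$ on these intervals. It is a subspace of dimension at most $D$. Every $s\in\mathcal C$ satisfies
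$$\|s\|\le TR,\qquad\operatorname{dist}(s,\mathcal K)\le TR\,2^{1-p}\|h\|\le1/n.$$
In an orthonormal basis adapted to $\mathcal K$, the set $\mathcal C$ therefore lies in a centered box with at most $D$ half-widths equal to $TR$ and the others equal to $1/n$. Over this box, the supremum and the integral factor by coordinates. Each factor is
$$\int_{\mathbb R}\sup_{|s|\le a}\varphi_1(z-s)\,dz=1+\frac{2a}{\sqrt{2\pi}}\le1+a,$$
where $a$ is the half-width. The product is at most $(1+TR)^D(1+1/n)^n$. ∎

### 7.4. Proof of Theorem 1

If $\nu T<1$, then $\alpha\kappa(y)T/5<1$, and the bound is trivial for $C_0\ge1$. Assume $\nu T\ge1$.

Take $X_0$ standard Gaussian and $x_0=X_0/\|X_0\|$. The direction and the norm of $X_0$ are independent, and $\mathbb P(\|X_0\|^2\le2n)\ge1/2$. Hence
$$\mathbb P\big(q(x_T)\ge q(y)\big)\le2\,\mathbb P(E),\qquad E=\{q(x_T)\ge q(y),\ 0<\|X_0\|^2\le2n\}.$$
On $E$, Lemma 3 gives $\|X_t\|\le R:=43T^2\sqrt n$ for all $t\le T$.

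Condition on $\Pi_+X_0$. Then $\xi=\Pi_-X_0$ has density $\varphi_k$. Let $\mathcal B\subset V_-$ be the corresponding section of $E$. In the eigenbasis of $V_-$, define
$$\Psi_i(\xi)=\begin{cases}X_{T,i},&i\le2,\\ m_i^{-T}X_{T,i},&i\ge3.\end{cases}$$
By Lemma 5, $\Psi$ is injective and its Jacobian determinant has modulus at least $e^{-1}e^{\alpha\kappa(y)T/5}$. A change of variables gives
$$\int_{\mathcal B}\varphi_k(\xi)\,d\xi\le e\cdot e^{-\alpha\kappa(y)T/5}\int_{\Psi(\mathcal B)}\varphi_k\big(\Psi^{-1}(z)\big)\,dz.\tag{10}$$

For $\xi\in\mathcal B$ and $i\le2$, we have $|\Psi_i(\xi)|\le R$. For $i\ge3$, unrolling (5) gives
$$\Psi_i(\xi)=\xi_i+\sum_{t=1}^T\|X_{t-1}\|\,m_i^{-t}c_i.$$
Thus $(\Psi_i(\xi)-\xi_i)_{i\ge3}$ lies in the set $\mathcal C$ of Lemma 6, built from $(m_i)_{i\ge3}$ and $(c_i)_{i\ge3}$. The hypotheses of that lemma hold by (4).

We bound the Gaussian density by one in the first $\min\{k,2\}$ coordinates, and apply Lemma 6 to the remaining coordinates, if there are any. The integral on the right of (10) is then at most $(2R)^2e(1+TR)^D$. This does not depend on $\Pi_+X_0$, so
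$$\mathbb P\big(q(x_T)\ge q(y)\big)\le8e^2R^2(1+TR)^D\,e^{-\alpha\kappa(y)T/5}.$$
Since $\log(1+TR)=O(\log(nT))$ and $D=O(\log^2(nT))$, the prefactor is at most $\exp(C_0\log^3(nT))$. ∎

## 8. REFERENCES

[1] T. Vu, R. Raich, and X. Fu, "On convergence of projected gradient descent for minimizing a large-scale quadratic over the unit sphere," in *IEEE Workshop on Machine Learning for Signal Processing*, 2019.

[2] J. M. Martínez, "Local minimizers of quadratic functions on Euclidean balls and spheres," *SIAM J. Optim.*, vol. 4, 1994.

[3] A. Beck and Y. Vaisbourd, "Globally solving the trust region subproblem using simple first-order methods," *SIAM J. Optim.*, vol. 28, 2018.

[4] Y. Carmon and J. C. Duchi, "First-order methods for nonconvex quadratic minimization," *SIAM Review*, vol. 62, 2020.

[5] U. Mor, B. Shustin, and H. Avron, "Solving trust region subproblems using Riemannian optimization," arXiv:2010.07547.

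[6] M. Song, Y. Xia, and J. Zheng, "On globally solving nonconvex trust region subproblem via projected gradient method," arXiv:2207.05597.

[7] R. Jiang and X. Li, "Hölderian error bounds and Kurdyka–Łojasiewicz inequality for the trust region subproblem," arXiv:1911.11955.

[8] J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan, and B. Recht, "First-order methods almost always avoid strict saddle points," *Math. Program.*, vol. 176, 2019.

[9] S. S. Du, C. Jin, J. D. Lee, M. I. Jordan, B. Póczos, and A. Singh, "Gradient descent can take exponential time to escape saddle points," in *NeurIPS*, 2017.

[10] C. Jin, R. Ge, P. Netrapalli, S. M. Kakade, and M. I. Jordan, "How to escape saddle points efficiently," in *ICML*, 2017.

[11] C. Criscitiello and N. Boumal, "Efficiently escaping saddle points on manifolds," in *NeurIPS*, 2019.

[12] Y. Sun, N. Flammarion, and M. Fazel, "Escaping from saddle points on Riemannian manifolds," in *NeurIPS*, 2019.

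[13] J. Kuczyński and H. Woźniakowski, "Estimating the largest eigenvalue by the power and Lanczos algorithms with a random start," *SIAM J. Matrix Anal. Appl.*, vol. 13, 1992.

[14] Y. Chen, Y. Chi, J. Fan, and C. Ma, "Gradient descent with random initialization: Fast global convergence for nonconvex phase retrieval," *Math. Program.*, vol. 176, 2019.

[15] M. Anikushin, "Inertial manifolds and foliations for asymptotically compact cocycles in Banach spaces," arXiv:2012.03821.

[16] M. P. Wojtkowski, "Monotonicity, J-algebra of Potapov and Lyapunov exponents," *Proc. Sympos. Pure Math.*, vol. 69, 2001.

[17] R. Bowen and D. Ruelle, "The ergodic theory of Axiom A flows," *Invent. Math.*, vol. 29, 1975.

[18] R. A. Vitale, "The Wills functional and Gaussian processes," *Ann. Probab.*, vol. 24, 1996.

[19] B. Beckermann and A. Townsend, "On the singular values of matrices with displacement structure," *SIAM J. Matrix Anal. Appl.*, vol. 38, 2017.
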